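# Uniqueness and Location of the Concave-Convex Transition in Nested Product-Form Models of Data Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Throughput measured over dedicated connections is often concave in the round trip time (RTT) $\tau$ up to a transition value, and convex beyond it. The two regions are read as signs of near-optimal transport and of a buffer or credit limit, respectively. We prove this dichotomy, and this reading of it, in the closed product-form queueing model of window flow control. We assume identical fixed-window streams that share any number of single-server stations in a symmetric, nested pattern. The steady-state profile then has nonpositive Schwarzian derivative, and hence at most one inflection point, which extends a one-station theorem of Harel. With $m$ stations, total window $N$, bottleneck capacity $C$ and $\delta=(m/N)^{1/3}$, throughput is at least $(1-\delta-\delta^2/3)C$ in the concave region and at least $(1-6\delta^2)N/\tau$ in the convex region. For a fixed network with $r$ bottlenecks, the transition satisfies $C\tau_T=N+(1+o(1))r^{1/3}N^{2/3}$ as the window grows. If all streams use all stations, $\tau_T$ is nondecreasing in both the window and the number of streams. Given a small enough bound on $m/N$, bounded, unbiased and independent measurements at two RTTs yield a confidence interval for a transition lying between them. With unequal windows, the number of transitions can be arbitrarily large.

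**Keywords:** Window Flow Control · Throughput Profile · Transition-RTT · Closed Queueing Network · Schwarzian Derivative

## 1 Introduction

A wide-area transfer passes through processor cores, interface cards, routers and storage targets. The amount of data it may keep outstanding is capped by socket buffers or by credits. Its *throughput profile* $\Theta(\tau)$ is its mean throughput as a function of the RTT $\tau$. Rao, Sen, Liu, Kettimuthu and Foster [11] fitted pairs of sigmoids to measured profiles of TCP, XDD, GridFTP and Lustre transfers. Their diagnostic method rests on three observations:

(i) a profile is concave up to a single *transition-RTT* $\tau_T$ and convex afterwards;

(ii) concavity indicates near-optimal throughput, whereas convexity indicates a limit such as buffers or credits; and

(iii) larger buffers and more parallel streams tend to increase $\tau_T$.

They also asked for confidence estimates for $\tau_T$. Their generalization bound concerns the squared error of the fit, and so it does not say whether the true profile has properties (i)–(iii). The analyses in [10, 12] account for concave regions and for the observed trends, in [10] through the ramp-up and sustainment phases of TCP.

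We ask whether (i)–(iii) follow from the queueing of a bounded amount of data at many interacting components. The standard model for this is a closed product-form network [2, 13], which has also been tested against simulated bulk TCP transfers [8]. With one station, the profile is a constant times one minus the Erlang loss probability, and (i) is Harel's theorem [4]. For networks, throughput is concave in the population when service rates are nondecreasing and concave [14], and its reciprocal is convex in the mean service times of single-server stations [16]. Neither fact determines the curvature of the profile. To our knowledge, (i) has been known in this model only for one station.

We consider the *nested* networks of Section 2, in which identical streams share single-server stations at any number of levels. We prove (i) for every such network and every window size (Theorem 1). We prove (ii) with explicit bounds that depend only on the number of stations per unit of window (Theorem 2). We find the position of the transition for large windows, which shows that the throughput bounds have the best possible orders (Theorem 3). We prove (iii) when all streams use all stations (Theorem 4).

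The main step is to replace "one inflection point" by a stronger property that can be carried through the construction of the network:

$$|\Theta'(\tau)|^{-1/2}\ \text{ is a convex function of }\tau .$$

Section 2 describes the model, and Section 3 proves the four theorems. Section 4 derives a confidence interval for $\tau_T$. Section 5 gives configurations in which (i) or (iii) fails, and Section 6 lists open problems.

## 2 Transport Model and Throughput Bounds

There are $J$ streams, and each keeps an integer number $W\ge1$ of data units outstanding. The total window is $N=JW$. In one cycle, a unit and its acknowledgment pass through some of $m$ stations and through a propagation delay of mean $\tau>0$, modeled as an infinite-server queue. A new unit then takes its place.

Station $i$ is a single-server queue with unlimited waiting room. It is used by a set $\mathcal J_i$ of streams, and each unit of these streams brings it mean work $1/\mu_i$ per cycle. Random routing, such as striping over storage targets, is absorbed in these means. Service is of any single-server type covered by [2], for example exponential first-come first-served or processor sharing.

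A network is **nested** if it is obtained from one stream and no stations by finitely many of the following operations, in any order:

(a) *replication*: take several disjoint identical copies of the current network;

(b) *sharing*: add one station, of any rate, used by all streams of the current network.

For example, start with the stations private to a stream and replicate by the parallelism. Then add the stations of a transfer process and replicate by the concurrency. Finally, add the common interface cards, links and storage targets. In every nested network, any stream is carried to any other by a symmetry.

Station $i$ saturates at aggregate throughput $C_i=\mu_iJ/|\mathcal J_i|$. The *capacity* is $C=\min_iC_i$.

Let $n_{0j}$ and $n_{ij}$ count the units of stream $j$ in propagation and at station $i$, and let $n_i=\sum_jn_{ij}$. By [2], the stationary probability of a state with $W$ units per stream is

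$$\frac1{G(\tau)}\prod_j\frac{\tau^{n_{0j}}}{n_{0j}!}\ \prod_{i=1}^m n_i!\prod_{j\in\mathcal J_i}\frac{\mu_i^{-n_{ij}}}{n_{ij}!}.$$

The normalizer $G$ is a polynomial of degree $N$ with nonnegative coefficients. The mean number of units in propagation is $\tau G'/G$, so Little's law gives the profile

$$\Theta=G'/G,\qquad 0<\Theta(\tau)\le N/\tau. \tag{2.1}$$

Writing $n_i!=\int_0^\infty x_i^{n_i}e^{-x_i}dx_i$ and using the multinomial theorem gives the representation of McKenna and Mitra [7]:

$$G(\tau)=\int_{\mathbb R_+^m}e^{-\sum_i x_i}\prod_j\frac{(\tau+Y_j)^W}{W!}\,dx,\qquad Y_j=\sum_{i:\,j\in\mathcal J_i}\frac{x_i}{\mu_i}. \tag{2.2}$$

Let $\pi$ be the probability density proportional to this integrand. Let $\kappa_k$ be the $k$th cumulant of $\sum_ix_i$ under $\pi$. Rescaling $x$ by $\tau$ shows that $G(\tau)/\tau^{N+m}$ is a Laplace transform in $\tau$, whose logarithm has $k$th derivative $(-1/\tau)^k\kappa_k$. Hence

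$$\tau\Theta=N+m-\kappa_1,\qquad \tau^3\Theta''=2(N+m)-\kappa_3. \tag{2.3}$$

The next bound is a form of the familiar comparison between closed and open networks (see [17]).

**Lemma 1.** *In a nested network with $m\ge1$, we have $\Theta<C$ and*

$$0\le N-\tau\Theta\le \frac{m\Theta}{C-\Theta}.$$

*Proof.* The density $\pi$ is log-concave, so the marginal density $\phi_i$ of $x_i$ is log-concave [9]. Its hazard rate is therefore nondecreasing, which gives $E[x_i]\le1/\phi_i(0)$.

The $J$ numbers $E[W/(\tau+Y_j)]$ are equal by symmetry, and they sum to $\Theta$. Thus

$$0<\phi_i(0)=-\int\frac{\partial\pi}{\partial x_i}\,dx=1-\frac1{\mu_i}\sum_{j\in\mathcal J_i}E\Big[\frac W{\tau+Y_j}\Big]=1-\frac{\Theta}{C_i}.$$

By (2.3), $N-\tau\Theta=\sum_i(E[x_i]-1)\le\sum_i\Theta/(C_i-\Theta)$. The lower bound is (2.1). □

We write

$$\delta=(m/N)^{1/3},\qquad \varepsilon=\delta+\delta^2/3 .$$

Lemma 1 gives $(1-\tau\Theta/N)(1-\Theta/C)\le\delta^3$. The smaller factor is at most $\delta^{3/2}$, so

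$$(1-\delta^{3/2})\min(C,N/\tau)\le\Theta(\tau)\le\min(C,N/\tau). \tag{2.4}$$

This envelope does not restrict the number of inflection points, which we consider next.

## 3 Throughput Profiles: Concave and Convex Regions

### 3.1 Uniqueness of the Transition

We use the following elementary comparison three times.

**Lemma 2.** *Let $f$ and $A$ be rational functions without poles in $(0,\infty)$, and let $A$ have a positive limit at infinity. Suppose that $h=Af-f'\ge0$ on $(0,\infty)$. Then either $f>0$ throughout $(0,\infty)$, or $f\equiv h\equiv0$.*

*Proof.* Since $f$ grows at most polynomially, integration gives

$$f(\tau)=\int_\tau^\infty h(t)\exp\Big(-\int_\tau^tA\Big)dt.$$

A nonzero rational function $h$ has only finitely many zeros. □

**Theorem 1.** *For every nested network, $\Theta'<0$ and $(-\Theta')^{-1/2}$ is convex on $(0,\infty)$. There is a unique $\tau_T\in[0,\infty)$ such that*

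$$\Theta''(\tau)<0\ \text{ for }0<\tau<\tau_T,\qquad\Theta''(\tau)>0\ \text{ for }\tau>\tau_T.$$

*If $\tau_T>0$, then $\Theta'''(\tau_T)>0$.*

*Proof.* Define the rational functions

$$w=-\Theta',\qquad u=-w'/w,\qquad P=u'+2w,\qquad R=2u'+u^2 .$$

As $\tau\to\infty$, we have $\Theta\sim N/\tau$, $w\sim N/\tau^2$, $u\sim2/\tau$ and $P\to0$. We show by induction on the construction of the network that, on $(0,\infty)$,

$$w>0,\qquad P\ge0,\qquad\text{and either } R>0\text{ everywhere or }R\equiv0. \tag{3.1}$$

For one stream and no stations, $\Theta=W/\tau$. Then $w=W/\tau^2$, $P=2(W-1)/\tau^2$ and $R=0$, so (3.1) holds.

Replication into $n$ copies replaces $G$ by $G^n$. This multiplies $w$ by $n$, leaves $u$ and $R$ unchanged, and adds $2(n-1)w$ to $P$. It therefore preserves (3.1).

Now add a shared station of rate $\mu$, and give subscript $0$ to the quantities before its addition. By (2.2), $G(\tau)=\int_0^\infty e^{-x}G_0(\tau+x/\mu)\,dx$, so $G_0=G-G'/\mu$. Put

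$$p=\mu-\Theta=\mu G_0/G>0,\qquad v=p'/p=w/p .$$

Then $\Theta_0=\Theta+v$ and $w_0=w-v'$. Since $v'=w'/p-v^2$, we obtain

$$(p+v)\,w-w'=p\,w_0. \tag{3.2}$$

Here $p+v\to\mu$, so Lemma 2 gives $w>0$.

Next put

$$q=pw_0/w=p+v+u>0,\qquad y=P/q,\qquad z=u+2v .$$

We have $w_0=qv$ and $q'=w+v'+u'=P-w_0$, so $q'/q=y-v$. Logarithmic differentiation of $q=pw_0/w$ also gives $q'/q=v-u_0+u$. Therefore

$$u_0=z-y. \tag{3.3}$$

It follows that $P_0=u_0'+2w_0=P-y'$, that is,

$$q\,y-y'=P_0. \tag{3.4}$$

Since $q\to\mu$, Lemma 2 gives $y\ge0$, and so $P\ge0$.

It remains to treat $R$. Let $\Delta=2P-R=4w-u^2$, which satisfies $\Delta'=-2uP$. From $v'=-v(u+v)$ we get

$$4w_0=4w+4v(u+v)=\Delta+z^2.$$

With (3.3), this gives $\Delta_0=\Delta+2yz-y^2$. Consequently,

$$
\begin{aligned}
R-R_0&=2(P-P_0)+\Delta_0-\Delta=2y'+2yz-y^2,\\
R'/q&=(2P'+2uP)/q=2y'+2y(y-v+u).
\end{aligned}
$$

Subtraction yields $R-R_0-R'/q=3y(2v-y)$. Moreover,

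$$q(2v-y)=2w_0-P=(z^2-R)/2.$$

Combining these two equalities, we obtain

$$\Big(q+\frac32y\Big)R-R'=qR_0+\frac32\,yz^2. \tag{3.5}$$

The right side is nonnegative, and $q+\frac32y\to\mu$. Lemma 2 completes the induction.

Finally, $\sigma=w^{-1/2}$ satisfies $\sigma'=u\sigma/2$ and $\sigma''=R\sigma/4$. Thus $\sigma'$ is either constant or strictly increasing, and it tends to $N^{-1/2}>0$. Since $\Theta''=uw$ has the sign of $\sigma'$, the sign pattern follows. At a positive $\tau_T$ we have $u=0$ and $R>0$, so $\Theta'''=u'w=Rw/2>0$. □

The Schwarzian derivative of $\Theta$ equals $-R/2$. Its use to exclude local minima of $|\Theta'|$ is standard in interval dynamics [15]. The conditions on $w$ and $P$ are local forms of total positivity of orders two and three, whose stability under convolution is classical [6]. The additional ingredient here is identity (3.5), in which the order-three condition supplies the sign needed to propagate $R\ge0$.

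We record one consequence. Since $\sigma'\le N^{-1/2}$, we have

$$\Theta(\tau)=\int_0^\infty\frac{dt}{\sigma(\tau+t)^{2}}\ge\int_0^\infty\frac{dt}{(\sigma(\tau)+t/\sqrt N)^2}=\frac{\sqrt N}{\sigma(\tau)},$$

and hence

$$Nw\le\Theta^2. \tag{3.6}$$

### 3.2 Performance in the Two Regions

We measure curvature by

$$K=\Theta\Theta''/(\Theta')^2=\Theta u/w.$$

It equals $2$ in the absence of stations, and it tends to $2$ at infinity in every network. The next lemma limits how much each station can reduce it.

**Lemma 3.** *Consider a nested network and an RTT $t>0$. Suppose that $\rho_i=N/(C_it)<1$ for all $i$, and that*

$$\beta=\frac1N\sum_{i=1}^m\frac{\rho_i^2}{(1-\rho_i)^3}<1 .$$

*Then $K\ge2(1-\beta)$ on $[t,\infty)$.*

*Proof.* We again follow the construction. The number $\rho_i=W|\mathcal J_i|/(\mu_it)$ is unaffected by operations performed after station $i$ is added. Replication changes neither $K$ nor $\beta$, and sharing increases $\beta$. The hypotheses therefore hold at every stage, and only sharing needs an argument.

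Use the notation of the preceding proof. With $\rho=N/(\mu t)$,

$$\beta-\beta_0=\frac{\rho^2}{N(1-\rho)^3}.$$

Suppose that the conclusion fails after the station is added. Then $K$ takes a value $c\in(0,2(1-\beta))$ on $[t,\infty)$. We work at the largest point where $K=c$. At this point $K'\ge0$, which reads

$$-u'\le K(K-1)w^2/\Theta^2.$$

Put $\ell=\Theta/p$ and $\chi=v/\Theta$. Then $\Theta_0=(1+\chi)\Theta$ and $w_0=aw$, where

$$a=q/p=1+\chi(K+\ell)\ge1.$$

By (3.3), $u_0=u+(2w(a-1)-u')/(pa)$. Hence

$$K_0\le\frac{1+\chi}a\Big[K+\frac\chi a\big(2\ell(K+\ell)+K(K-1)\big)\Big].$$

This rearranges to

$$a^2(K_0-K)\le\chi\ell(1+\chi)(K+2\ell)-K\chi^2(K+\ell-1)^2 .$$

Since $0<K<2$, the last term may be dropped, and

$$(1+\chi)(K+2\ell)\le2(1+\ell)+2\chi(K+\ell)\le2(1+\ell)a.$$

By (3.6), $\chi\ell=\ell^2w/\Theta^2\le\ell^2/N$. By (2.1), $\ell\le\rho/(1-\rho)$. Therefore

$$K_0\le c+\frac{2\ell^2(1+\ell)}N\le c+2(\beta-\beta_0)<2(1-\beta_0),$$

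which contradicts the induction hypothesis. □

**Theorem 2.** *For every nested network with $m\ge1$:*

(i) *in the concave region $0<\tau\le\tau_T$, we have $\Theta(\tau)\ge(1-\varepsilon)C$;*

(ii) *in the convex region $\tau>\tau_T$, we have $\Theta(\tau)\ge(1-6\delta^2)N/\tau$;*

(iii) *the transition satisfies $1-6\delta^2\le C\tau_T/N\le1+\varepsilon$.*

*In particular, the concave region is nonempty whenever $N\ge15m$.*

*Proof.* Take $t=(1+\varepsilon)N/C$ in Lemma 3. Then $\rho_i\le1/(1+\varepsilon)$, so

$$\beta\le\frac{\delta^3(1+\varepsilon)}{\varepsilon^3}=\frac{1+\delta+\delta^2/3}{(1+\delta/3)^3}<1.$$

Thus $\Theta''(t)>0$, which proves the upper bound in (iii).

Let $\tau\le\tau_T$ and $U=\Theta(\tau)/C$. Lemma 1 now gives

$$1\le(1+\varepsilon)U+\delta^3U/(1-U).$$

If $U<1-\varepsilon$, the right side is less than $1-\varepsilon^2+\delta^3/\varepsilon\le1$. This contradiction proves (i).

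For (ii), fix $\tau>\tau_T$ and let $\theta=\Theta(\tau)$. The inverse of a decreasing convex function is convex. Hence $f(s)=\theta\,\Theta^{-1}(s\theta)/N$ is convex on $(0,1]$. Lemma 1 and $\theta<C$ give

$$\frac1s-\frac{\delta^3}{1-s}\le f(s)\le\frac1s,\qquad0<s<1. \tag{3.7}$$

Write $f(1)=\tau\theta/N=1-b^2$, where we may assume $0<b<1$. The affine function $2(1+b)-s(1+b)^2$ equals $1/s$ at $s=1/(1+b)$, and it equals $f(1)$ at $s=1$. By convexity, it dominates $f$ between these two points. Comparing it with the lower bound in (3.7) at $s=1/(1+b/3)$ gives

$$\delta^3\ge\frac{1-s}s\big(s(1+b)-1\big)^2=\frac{4b^3}{3(3+b)^2}\ge\frac{b^3}{12}.$$

Thus $b^2\le12^{2/3}\delta^2<6\delta^2$, which is (ii).

Finally, (ii) and $\Theta<C$ give $C\tau\ge(1-6\delta^2)N$ for every $\tau>\tau_T$. Letting $\tau\downarrow\tau_T$ completes (iii). □

When $m/N$ is small, this result turns the sign of the curvature into a diagnosis. No window gives throughput above $C$, so larger buffers cannot help much in the concave region. No choice of station speeds gives throughput above $N/\tau$, so faster components cannot help much in the convex region.

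For example, take $m=20$ and $N=10^5$, which is about 1 GB in 9 kB frames. Concavity then guarantees 94% of capacity, and convexity guarantees 97.9% of the window limit, whatever the station speeds are.

### 3.3 Transition-RTT for Large Windows

**Theorem 3.** *Fix the streams and stations of a nested network with $m\ge1$, and let $r$ be the number of stations with $C_i=C$. As $W\to\infty$,*

$$\frac{C\tau_T}N-1\sim\Big(\frac rN\Big)^{1/3},\qquad1-\frac{\Theta(\tau_T)}C\sim\Big(\frac rN\Big)^{1/3},\qquad1-\frac{\tau_T\Theta(\tau_T)}N\sim\Big(\frac rN\Big)^{2/3}.$$

*Proof.* Let $\tau=(N/C)(1+s_NN^{-1/3})$ with $s_N\to s>0$, and put $\rho_i=N/(C_i\tau)$. Then $\sum_jWY_j/\tau=\sum_i\rho_ix_i$. Under $\pi$, the variables $\xi_i=(1-\rho_i)x_i$ therefore have density proportional to

$$e^{-\sum_i\xi_i}B_N(\xi),\qquad B_N=\prod_j\big[(1+Y_j/\tau)e^{-Y_j/\tau}\big]^W .$$

We have $\exp(-W\sum_jY_j^2/(2\tau^2))\le B_N\le1$. For fixed $\xi$, $Y_j=O(N^{1/3})$, so $B_N\to1$. By dominated convergence, all joint moments of $\xi$ tend to those of independent unit exponential variables.

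The factor $N^{1/3}(1-\rho_i)$ tends to $s$ at the $r$ bottlenecks and to infinity at the other stations. Hence

$$\kappa_1/N^{1/3}\to r/s,\qquad\kappa_3/N\to2r/s^3 .$$

By (2.3), $\Theta''(\tau)$ is eventually negative if $s<r^{1/3}$ and eventually positive if $s>r^{1/3}$. Theorem 1 gives the first relation.

We may now take $\tau=\tau_T$ and $s=r^{1/3}$. Then $N-\tau_T\Theta(\tau_T)=\kappa_1-m\sim r^{2/3}N^{1/3}$, which is the third relation. The second follows from the other two. □

Taking $r=m$ shows that the leading term $\delta$ of $\varepsilon$ in Theorem 2 is exact, including its coefficient. It also shows that the order $\delta^2$ in part (ii) cannot be improved. For one station and $N\ge19$, Harel [4] placed $C\tau_T/N$ between $1$ and $1.5$. Theorem 2 lowers the upper end to $1+N^{-1/3}+N^{-2/3}/3$.

The transition thus occurs close to full capacity, whereas a single logistic curve has its inflection at half its height. This supports the use of separate sigmoids for the two regions in [11].

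### 3.4 Buffers and Parallel Streams

Suppose that all streams use all stations. By (2.2), the profile then depends on $J$ and $W$ only through $N$. We denote it by $\Theta_N$, and its transition by $\tau_T(N)$.

**Theorem 4.** *Fix $m\ge1$ stations, each used by all streams. Then $\tau_T(N+1)\ge\tau_T(N)$ for all $N\ge1$, with strict inequality whenever $\tau_T(N)>0$.*

*Proof.* Define $G_n=0$ for $n<0$, and

$$\sum_{n\ge0}G_n\zeta^n=e^{\tau\zeta}\prod_i(1-\zeta/\mu_i)^{-1}. \tag{3.8}$$

Then $G_n$ is the normalizer for one stream with window $n$. Since $G_n'=G_{n-1}$, we have $\Theta_n=G_{n-1}/G_n$, which we take as $0$ for $n=0$.

Put $d_n=\Theta_n-\Theta_{n-1}$. Differentiation gives $\Theta_n'=-\Theta_nd_n$, so $d_n>0$ by Theorem 1. A second differentiation gives

$$\Theta_n''=\Theta_n\big[2d_n^2-\Theta_{n-1}(d_{n-1}-d_n)\big],\qquad n\ge2. \tag{3.9}$$

We first prove that

$$(d_{n-2}+d_{n-1})(d_{n-1}+d_n)\ge4d_{n-2}d_n,\qquad n\ge3. \tag{3.10}$$

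Logarithmic differentiation of (3.8) in $\zeta$ gives $\nu G_\nu=\sum_{k\ge1}c_kG_{\nu-k}$. Here $c_1=\tau+\sum_i\mu_i^{-1}$, and $c_k=\sum_i\mu_i^{-k}$ for $k\ge2$. By the Cauchy–Schwarz inequality, $c_k/c_{k-1}$ is nondecreasing for $k\ge2$. With rows indexed by $\nu=n-3,\dots,n$, expansion of the last two columns gives

$$
\begin{aligned}
&\det\big[G_\nu,\ G_{\nu-1},\ (\nu-1)G_{\nu-1},\ \nu G_\nu\big]\\
&\qquad=\sum_{2\le k<l}(c_{k-1}c_l-c_kc_{l-1})\det\big[G_\nu,\ G_{\nu-1},\ G_{\nu-k},\ G_{\nu-l}\big].
\end{aligned}
$$

For a generating function of the form (3.8), all minors of the Toeplitz matrix $(G_{\nu-k})$ are nonnegative [1]. The sum is therefore nonnegative. After row $\nu$ is divided by $G_\nu$, the determinant on the left equals $(d_{n-2}+d_{n-1})(d_{n-1}+d_n)-4d_{n-2}d_n$. This proves (3.10).

We next show that $\Theta_n''(\tau)\ge0$ implies $\Theta_{n-1}''(\tau)>0$. For $n=2$ this holds because $\Theta_1=1/c_1$.

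Let $n\ge3$, and write $d_{n-1}=(1+h)d_n$. If $h>0$, then (3.9) gives $\Theta_{n-1}\le2d_n/h$, so

$$0<\Theta_{n-2}\le\frac{(2+h)(1-h)}h\,d_n.$$

Thus $h<1$ in all cases, and (3.10) becomes

$$d_{n-2}-d_{n-1}\le\frac{2h}{2-h}\,d_{n-1}.$$

If $h\le0$, then (3.9) at $n-1$ immediately gives $\Theta_{n-1}''>0$. If $h>0$, the same conclusion follows from

$$\Theta_{n-2}(d_{n-2}-d_{n-1})\le2\,\frac{2-h-h^2}{2-h}\,d_nd_{n-1}<2d_{n-1}^2 .$$

Finally, suppose that $\tau_T(N)>0$. At this RTT we have $\Theta_N''=0$, so $\Theta_{N+1}''<0$. Hence $\tau_T(N+1)>\tau_T(N)$. The case $\tau_T(N)=0$ is immediate. □

## 4 Confidence Estimates for the Transition-RTT

Estimating an inflection point from shape information alone is slow. For general S-shaped regression functions with a nondegenerate smooth inflection, the minimax rate from $n$ measurements is $n^{-1/7}$, up to a logarithmic factor [3]. In nested networks, Theorem 2 ties the transition to a ratio of two mean throughputs.

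We collect $n$ independent measurements at each of two RTTs $\tau_1<\tau_2$. Those at $\tau_k$ lie in a known range $[0,M]$ and have mean $\Theta(\tau_k)$. Their distribution is otherwise arbitrary, and their average is denoted by $\hat\Theta_k$. Let $[t]$ be the point of $[\tau_1,\tau_2]$ nearest to $t$.

**Theorem 5.** *Suppose that $\Theta$ is the profile of a nested network with $m\ge1$, and that $(m/N)^{1/3}\le\bar\delta\le0.4$ for a known $\bar\delta$. For $\alpha\in(0,1)$, put*

$$\eta=M\sqrt{\frac{\log(4/\alpha)}{2n}},\qquad\gamma_-=(1-6\bar\delta^2)(1-\bar\delta^{3/2}),\qquad\gamma_+=\frac{1+\bar\delta+\bar\delta^2/3}{1-\bar\delta^{3/2}}.$$

*Then, with probability at least $1-\alpha$,*

$$\gamma_-\,\tau_2\,\frac{\hat\Theta_2-\eta}{\hat\Theta_1+\eta}\ \le\ [\tau_T]\ \le\ \gamma_+\,\tau_2\,\frac{\hat\Theta_2+\eta}{\hat\Theta_1-\eta},$$

*where the upper limit is read as infinite if $\hat\Theta_1\le\eta$.*

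*Proof.* We have

$$\frac{\min(C\tau_2,N)}{\min(C,N/\tau_1)}=[N/C].$$

By (2.4), the ratio of $[N/C]$ to $\tau_2\Theta(\tau_2)/\Theta(\tau_1)$ lies between $1-\bar\delta^{3/2}$ and its reciprocal. Applying $[\,\cdot\,]$ to two positive numbers moves their ratio toward $1$. Theorem 2(iii) therefore gives

$$1-6\bar\delta^2\le[\tau_T]/[N/C]\le1+\bar\delta+\bar\delta^2/3.$$

By Hoeffding's inequality [5], both bounds $|\hat\Theta_k-\Theta(\tau_k)|\le\eta$ hold with probability at least $1-4e^{-2n\eta^2/M^2}=1-\alpha$. Combining the three estimates proves the claim. □

Within the model, this provides a confidence estimate of the kind requested in [11]. It uses no station speeds, and it needs the window and topology only through $\bar\delta$. The sampling error decreases as $n^{-1/2}$. The factors $\gamma_\pm$ remain as $n$ grows, so the interval does not shrink to a point. For $m=20$ and $N=10^5$, they are about $0.966$ and $1.075$.

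## 5 Other Stream Configurations

The following examples show that two of our assumptions cannot simply be dropped.

**Unequal windows.** Take $J$ streams, each with its own unit-rate station, and give stream $j$ the window $jW$. Applying (2.4) to each stream shows that the aggregate profile satisfies

$$\Theta(Ws)\longrightarrow\sum_{j=1}^J\min(1,j/s)\qquad\text{as }W\to\infty.$$

The limit has a concave corner at each of $s=1,\dots,J$, and it is strictly convex just to the right of each corner. Hence there are $2J$ successive disjoint intervals carrying second differences of alternating strict signs. These signs persist for large $W$, so $\Theta''$ changes sign at least $2J-1$ times.

**Private stations.** Take one stream with $W=2$ and a private unit-rate station. Its normalizer is proportional to $g=(\tau+1)^2+1$, and its profile $\theta=g'/g$ has transition $t_0=\sqrt3-1$.

Replicate it $J$ times and add a shared station of rate $1/h$. Up to a constant factor, $G=\sum_kh^k(g^J)^{(k)}$. As $h\to0$,

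$$\log G(\tau)=J\log g(\tau+h)+\tfrac12h^2\big(J^2\theta^2+J\theta'\big)+O(h^3),$$

and the expansion may be differentiated in $\tau$ by analyticity. At $t_0$ we have $(\theta^2)'''=2\theta\theta'''$ and $\theta'''>0$. The implicit function theorem gives

$$\tau_T=t_0-h-h^2\Big(J\theta(t_0)+\frac{\theta''''(t_0)}{2\theta'''(t_0)}\Big)+O(h^3).$$

For small $h$, two streams therefore have a smaller transition-RTT than one. Monotonicity in the number of streams can thus fail in a nested network, although Theorems 1–3 continue to hold.

## 6 Conclusions

For identical fixed-window streams in nested product-form networks of single-server stations, the throughput profile has at most one transition from concave to convex. When the window is large relative to the number of stations, the concave region is nearly capacity-limited and the convex region is nearly window-limited. The shortfalls are at most of orders $(m/N)^{1/3}$ and $(m/N)^{2/3}$, and both orders are attained. In this model, the diagnostic rule of [11] is therefore a consequence of window-limited queueing.

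The results concern steady state. They do not cover slow start or loss-driven window changes, and we have not fitted the model to the measurements of [11]. We do not know whether Theorem 1's single transition persists with multi-server stations, or with symmetric sharing patterns that are not nested. It is also open whether the transition-RTT is monotone in $W$ for every nested network.
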